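\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Het}{\mathrm{Het}^{\pm}}
\newcommand{\Bias}{\mathrm{Bias}^{\pm}}

\title{Shrinking the Difference: A Short Proof of the Bias--Heterogeneity
Theorem for Interpretable Causal Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a tree is grown on observational data, a split can change the estimated
treatment effect by removing confounding or by revealing that the effect
varies. Ihlo and Behr proposed one splitting criterion for each purpose. Their
main theorem concerns a change point model, written as the sum of a bias
component and a heterogeneity component. It states that, at the change point,
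each criterion has an extremum on its own component and vanishes on the other.
Their proof differentiates explicit piecewise formulas for the criteria. We
give a short, self-contained proof without derivatives. A single identity shows
that the bias component contributes a multiple of the covariate imbalance in a
node, while the heterogeneity component contributes the true effect in the
node, shrunk toward that of the parent. The theorem then follows from the sign
of the imbalance and the fact that the minimum of two positive numbers is at
most their geometric mean. The argument also gives more: the extremum of the
heterogeneity criterion, previously shown to be local, is global and is
attained only at the change point.
\end{abstract}

\emph{Keywords:} causal forests, splitting criteria, confounding, covariate
imbalance, change point model

\section{Introduction}

Decision trees are a common tool for describing how the effect of a treatment
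varies across a population \citep{athey2016,wager2018}. In their simplest form,
they compare the mean outcomes of treated and untreated units in each node and
look for splits that change this comparison. With observational data, such a
change is ambiguous. The effect may really differ between the child nodes, or
the split may just have made the two treatment groups more alike.

The interpretable causal forest (IntCF) of \citet{ihlo2026} addresses this
ambiguity by giving every split a heterogeneity score and a bias score. Its
theoretical basis is a population analysis of a model with a single change
point. Ihlo and Behr decompose the model into a component with constant
treatment effect and a component with unbiased difference in means (their
Theorem~5). Their main result (Theorem~6) says that, at the change point, the
bias score of the first component has a global extremum, the heterogeneity
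score of the second has a local extremum, and the two remaining scores vanish.

In this paper, we derive both theorems from one identity for the difference in
means in a node. We work under the same assumptions, allow every admissible
decomposition, and obtain a global extremum in both cases.

\subsection{Previous Arguments for Splitting Criteria and Confounding Bias}

The only earlier proof we know of is that of \citet[Appendices A.2 and
A.3]{ihlo2026}. It writes the child-node estimates as piecewise rational
functions of the threshold and inserts these into the criteria for each
component. For the bias criterion, it differentiates and rules out stationary
points by the sign of a discriminant. For the heterogeneity criterion, it
differentiates on both sides of the change point and compares the one-sided
limits, which is why that conclusion is local. Our proof needs none of these
computations. The decomposition and the coefficient called $\lambda$ below are
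taken from their work.

Some of our ingredients are familiar from epidemiology. Expressing confounding
bias through the difference in prevalence of a binary confounder between the
treatment groups is classical; see \citet{vanderweele2011} for general
formulas. Lemma~7 of \citet{ihlo2026} is a formula of this kind. Moreover,
\citet{greenland1980} argued that adjusting for a nondifferentially
misclassified binary confounder gives an estimate between the unadjusted and
the true effect. \citet{ogburn2012} proved this when the confounder moves the
outcome in the same direction in both treatment groups; see also
\citet{pena2020}. A split at the wrong threshold is such a misclassification,
so the non-strict form of our bounds for the bias component is an instance of
their result. We prove these bounds directly.

For regression trees, \citet{klusowski2020} observed that the impurity decrease
is the node variance times a squared correlation. The last inequality in our
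treatment of heterogeneity amounts to bounding that correlation by one. Our
contribution is the reduction to this unconfounded situation. Although the
heterogeneity component is in general biased within the child nodes, we show
that this bias always acts toward the effect in the parent, and so cannot
improve the score of a wrong split.

\subsection{Imbalance and Shrinkage: an Illustrative Example}

Take the model in Figure~2 of \citet{ihlo2026}. The covariate $X$ is uniform on
$[0,1]$ and, with $Z=\mathbf{1}_{X\le 3/5}$, the main outcome is $2Z$, the
treatment effect is $1+3Z$, and the propensity is $1/4+Z/2$. In a given node,
call the prevalence of $Z=1$ among the treated minus that among the untreated
the \emph{imbalance}. In the parent node it equals $16/33$.

A split at $3/5$ makes $Z$ constant in both children, so no imbalance remains
and both effects are estimated correctly. A split at $1/5$ leaves a right child
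of probability $4/5$ with imbalance $1/2$. This has two consequences. First,
the average imbalance falls only to $2/5$, so only part of the bias is removed.
Second, the true effect in that child lies $3/10$ below the effect in the
parent, but the estimates for the heterogeneity component differ by only
$9/40$, which is three quarters of this gap. Both criteria therefore suffer
from the same leftover imbalance. Lemma~\ref{lem:node} makes this observation
general.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} fixes the model and the criteria.
Section~\ref{sec:theory} states the identity and the two theorems, and
Section~\ref{sec:discussion} comments on their scope.
Appendix~\ref{sec:proofs} contains all proofs, none of which relies on a result
from the works cited above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Potential Outcomes and Change Point Model}

Let $X\sim U([0,1])$, $\gamma\in(0,1)$, and $Z:=\mathbf{1}_{X\le\gamma}$. The
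main outcome, the treatment effect, and the propensity of the binary treatment
$T$ are
\begin{equation}\label{eq:model}
\begin{gathered}
  \mu(X)=\alpha_0+\alpha_1Z,\qquad \tau(X)=\beta_0+\beta_1Z,\\
  \Pr(T=1\mid X)=q_0+q_1Z.
\end{gathered}
\end{equation}
We assume positivity, that is, $q_0$ and $q_0+q_1$ lie in $(0,1)$. The
potential outcome $Y^{T=t}$ is $\mu(X)+(t-\frac12)\tau(X)$ plus mean-zero noise
independent of $X$. As in \citet{ihlo2026}, there is no hidden confounding, so
the observed outcome $Y$ satisfies
\[
  \E[Y\mid X,T]=\mu(X)+(T-\tfrac12)\tau(X).
\]

These normalizations are the ones in Remarks~4 and~5 of \citet{ihlo2026}, and
they lose no generality. A covariate uniform on another interval is mapped
affinely to $[0,1]$, together with the change point and the threshold. If
$\gamma\notin(0,1)$, then $Z$ is almost surely constant and there is neither
bias nor heterogeneity. The decomposition below is then trivial, and neither
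hypothesis of the main theorem can hold.

\subsection{Population Splitting Criteria}

A \emph{node} is an interval $e\subseteq[0,1]$ of positive length $|e|$. It is
\emph{pure} if $Z$ is almost surely constant on it, and \emph{mixed} otherwise.
Its population difference in means is
\begin{equation}\label{eq:D}
  D_e:=\E\bigl[\mu(X)+\tfrac12\tau(X)\mid X\in e,\,T=1\bigr]
      -\E\bigl[\mu(X)-\tfrac12\tau(X)\mid X\in e,\,T=0\bigr].
\end{equation}
A threshold $k\in(0,1)$ divides the parent $P=[0,1]$ into $L=[0,k]$ and
$R=(k,1]$. For $k=\gamma$ both children are pure; for any other $k$ exactly one
is mixed. The signed criteria of \citet{ihlo2026} are
\begin{equation}\label{eq:criteria}
  \Het(k):=\sqrt{k(1-k)}\,(D_L-D_R),\qquad
  \Bias(k):=D_P-kD_L-(1-k)D_R.
\end{equation}
We write $b:=D_P-\E[\tau(X)]$ for the bias in the parent, and call the pair
$(\mu,\tau)$ \emph{unbiased} if $b=0$.

\section{Population-level Analysis through Covariate Imbalance}
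\label{sec:theory}

We first express $D_e$ through the imbalance of $Z$. The terms of this
expression turn out to be the two components of the model, and the main theorem
is then a statement about their signs and sizes.

\subsection{The Difference in Means in a Node}

For a node $e$, define the prevalence, the treated fraction, and the imbalance
by
\begin{gather*}
  w_e:=\E[Z\mid X\in e],\qquad
  \pi_e:=\Pr(T=1\mid X\in e)=q_0+q_1w_e\in(0,1),\\
  \delta_e:=\E[Z\mid X\in e,\,T=1]-\E[Z\mid X\in e,\,T=0].
\end{gather*}
None of these depends on $(\mu,\tau)$. In contrast, the coefficient
\[
  \lambda:=\alpha_1+(\tfrac12-\pi_P)\beta_1
\]
is linear in $(\mu,\tau)$ and does not depend on $e$.

\begin{lemma}\label{lem:node}
In the model~\eqref{eq:model}, every node $e$ satisfies
\begin{equation}\label{eq:delta}
  \delta_e=q_1\,\frac{w_e(1-w_e)}{\pi_e(1-\pi_e)}
\end{equation}
and
\begin{equation}\label{eq:identity}
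  D_e=\E[\tau(X)]+\lambda\delta_e+\beta_1(1-q_1\delta_e)(w_e-\gamma).
\end{equation}
\end{lemma}

See Appendix~\ref{app:node} for the proof. By~\eqref{eq:delta}, the imbalance
is zero in a pure node and has the sign of $q_1$ in a mixed node. In
particular, $q_1\delta_e\ge0$. The true effect in $e$ differs from that in the
parent by $\beta_1(w_e-\gamma)$, so the last term of~\eqref{eq:identity} is
this difference multiplied by a factor of at most one.

\subsection{Bias--Heterogeneity Decomposition}

A \emph{decomposition} is a representation
$(\mu,\tau)=(\mu^B,\tau^B)+(\mu^H,\tau^H)$ by two pairs of the
form~\eqref{eq:model}, with the same change point and propensity, such that
$\tau^B$ is constant and $(\mu^H,\tau^H)$ is unbiased. An index $B$ or $H$ on
any quantity means that it is computed from the corresponding pair.

\begin{theorem}\label{thm:decomposition}
A decomposition exists. For every decomposition and every node $e$,
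\begin{equation}\label{eq:components}
  D^B_e=\E[\tau^B(X)]+\lambda\delta_e,\qquad
  D^H_e=\E[\tau^H(X)]+\beta_1(1-q_1\delta_e)(w_e-\gamma).
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:decomposition}. The existence claim is
Theorem~5 of \citet{ihlo2026}. The constants $\E[\tau^B(X)]$ and
$\E[\tau^H(X)]$ cancel in~\eqref{eq:criteria}, so the criteria of the two
components are the same for all decompositions.

\subsection{Locating the Change Point with the Signed Criteria}

\begin{theorem}\label{thm:main}
Fix any decomposition of the model~\eqref{eq:model}.
\begin{enumerate}
\item If $b\ne0$, then $\Het_B(\gamma)=0$, $\Bias_B(\gamma)=b$, and
\[
  \frac{\Bias_B(k)}{\Bias_B(\gamma)}<1\qquad\text{for all }k\ne\gamma.
\]
\item If $\tau$ is non-constant, that is, $\beta_1\ne0$, then
$\Bias_H(\gamma)=0$, $\Het_H(\gamma)=\beta_1\sqrt{\gamma(1-\gamma)}$, and
\[
  \frac{\Het_H(k)}{\Het_H(\gamma)}<1\qquad\text{for all }k\ne\gamma.
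\]
\end{enumerate}
Thus $\Bias_B$ in the first case, and $\Het_H$ in the second, has a strict
global extremum at $k=\gamma$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The statement includes Theorem~6 of
\citet{ihlo2026}, whose second part asserts a local extremum. Setting the
criteria to zero at $k=0$ and $k=1$, as they do, preserves both inequalities.

\begin{remark}\label{rem:unsigned}
Both ratios in Theorem~\ref{thm:main} are also positive
(Appendix~\ref{app:unsigned}). Under the respective hypotheses, $\gamma$ is
therefore the unique maximizer of the unsigned criteria $(\Bias_B)^2$ and
$(\Het_H)^2$. This is a global version of Remark~3 of \citet{ihlo2026}.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Summary}

As functions of the threshold, the criteria are complicated because the
imbalance of the mixed child is. Theorem~\ref{thm:main}, however, depends only
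on the sign of that imbalance. In the bias component, the sign shows that a
wrong split leaves bias in the original direction. In the heterogeneity
component, it shows that a wrong split scores no better than it would in a
randomized trial, while the correct split scores exactly the same.

\subsection{Limitations and Future Work}

Like the original theorem, Theorem~\ref{thm:main} is a population statement
about each criterion on its own component. It does not say that the IntCF score
$\max\{\Het(k)^2,\Bias(k)^2\}$ of the full model is largest at $\gamma$, and
this can fail. For $\tau=0$, $\mu(X)=Z$, $q_0=1/4$, $q_1=1/2$, and
$\gamma=1/20$, Lemma~\ref{lem:node} gives $D_e=\delta_e$ and
\[
  \Het(\gamma)=0,\qquad
  \Bias(\gamma)=\tfrac{38}{319}<\tfrac{3}{20}=\Het(\tfrac1{10}).
\]
It would be useful to characterize the models in which the combined score
selects the change point. Finite samples and models with several change points
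are also outside the scope of this paper.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:node}}\label{app:node}

\begin{proof}
Drop the index $e$ and put $z_t:=\E[Z\mid X\in e,\,T=t]$. From
$w=\pi z_1+(1-\pi)z_0$ and $\delta=z_1-z_0$ we get
\[
  z_1=w+(1-\pi)\delta,\qquad z_0=w-\pi\delta.
\]
Bayes' rule gives $z_1=w(q_0+q_1)/\pi$. Hence
$(1-\pi)\delta=z_1-w=q_1w(1-w)/\pi$, which is~\eqref{eq:delta}. Next,
by~\eqref{eq:D},
\[
  D=\beta_0+\alpha_1(z_1-z_0)+\tfrac12\beta_1(z_1+z_0)
   =\bigl[\beta_0+\beta_1w\bigr]
    +\bigl[\alpha_1+(\tfrac12-\pi)\beta_1\bigr]\delta.
\]
The first bracket equals $\E[\tau(X)]+\beta_1(w-\gamma)$. Since
$\pi=\pi_P+q_1(w-\gamma)$, the second equals $\lambda-q_1\beta_1(w-\gamma)$.
This gives~\eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomposition}}\label{app:decomposition}

\begin{proof}
In the parent we have $w_P=\gamma$, so~\eqref{eq:identity} reads
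\begin{equation}\label{eq:root}
  b=\lambda\delta_P.
\end{equation}
Choose $\mu^B(X)=\lambda Z$ and $\tau^B=0$. The remaining pair has
$\lambda^H=0$ and is unbiased by~\eqref{eq:root}, so a decomposition exists.

Now take any decomposition. Applying~\eqref{eq:root} to $(\mu^H,\tau^H)$ gives
$\lambda^H\delta_P=0$. As $P$ is mixed, \eqref{eq:delta} yields
$\lambda^Hq_1=0$. Therefore $\lambda^H\delta_e=0$ and
$\lambda^B\delta_e=\lambda\delta_e$ for every node $e$. Also $\beta_1^B=0$ and
$\beta_1^H=\beta_1$, because $\tau^B$ is constant. Applying~\eqref{eq:identity}
to each pair now gives~\eqref{eq:components}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
At $k=\gamma$ we have $w_L=1$, $w_R=0$, and $\delta_L=\delta_R=0$.
Inserting~\eqref{eq:components} into~\eqref{eq:criteria} gives the four values
\begin{align*}
  \Het_B(\gamma)&=0, &
  \Bias_B(\gamma)&=\lambda\delta_P=b,\\
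  \Het_H(\gamma)&=\beta_1\sqrt{\gamma(1-\gamma)}, &
  \Bias_H(\gamma)&=-\gamma\beta_1(1-\gamma)+(1-\gamma)\beta_1\gamma=0.
\end{align*}
From now on, let $k\ne\gamma$.

\medskip\noindent\textbf{Bias.}
Since $b=\lambda\delta_P\ne0$, we have $q_1\neq0$. One child is pure and has
imbalance zero. The other is mixed, so by~\eqref{eq:delta} its imbalance is
nonzero and has the sign of $\delta_P$. Hence, by~\eqref{eq:components},
\begin{equation}\label{eq:biasratio}
  \frac{\Bias_B(k)}{b}=1-\frac{k\delta_L+(1-k)\delta_R}{\delta_P}<1.
\end{equation}

\medskip\noindent\textbf{Heterogeneity.}
Put $c:=\min\{k,\gamma\}-k\gamma=\min\{k(1-\gamma),\,\gamma(1-k)\}>0$. From
$kw_L=\min\{k,\gamma\}$ and $kw_L+(1-k)w_R=\gamma$ we get $w_L-\gamma=c/k$ and
$\gamma-w_R=c/(1-k)$. Hence, by~\eqref{eq:components},
\begin{equation}\label{eq:hetratio}
\begin{aligned}
  \frac{\Het_H(k)}{\beta_1}
  &=\sqrt{k(1-k)}\,\Bigl((1-q_1\delta_L)\frac{c}{k}
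     +(1-q_1\delta_R)\frac{c}{1-k}\Bigr)\\
  &\le\frac{c}{\sqrt{k(1-k)}}<\sqrt{\gamma(1-\gamma)}.
\end{aligned}
\end{equation}
The first inequality uses $q_1\delta_e\ge0$. The second holds because $c$ is
the smaller of the distinct positive numbers $k(1-\gamma)$ and $\gamma(1-k)$,
and is thus less than their geometric mean.
\end{proof}

\subsection{Proof of Remark~\ref{rem:unsigned}}\label{app:unsigned}

\begin{proof}
Let $v_z:=\operatorname{Var}(T\mid Z=z)>0$. Within a node $e$, the law of total
variance for $T$ reads
\begin{equation}\label{eq:variance}
  \pi_e(1-\pi_e)=q_1^2w_e(1-w_e)+w_ev_1+(1-w_e)v_0.
\end{equation}
Together with~\eqref{eq:delta}, this gives $q_1\delta_e<1$. So the first line
of~\eqref{eq:hetratio} is positive.

For the bias ratio we have $q_1\ne0$. Let $e$ be mixed, and let $m_1=|e|w_e$
and $m_0=|e|(1-w_e)$ be the lengths of its parts to the left and right of
$\gamma$. Dividing~\eqref{eq:variance} by $|e|w_e(1-w_e)$ gives
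\[
  \frac{q_1}{|e|\,\delta_e}
  =\frac{q_1^2}{m_0+m_1}+\frac{v_1}{m_0}+\frac{v_0}{m_1}.
\]
Passing from $P$ to its mixed child decreases one of $m_0,m_1$ and leaves the
other unchanged, so the right-hand side strictly increases. That child
therefore has $|e|\delta_e/\delta_P<1$, and the ratio in~\eqref{eq:biasratio}
is positive.
\end{proof}

\end{document}
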